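# The integrated risk of quantile estimation under arbitrary independent right censoring

Claude

*Autonomous unpublished manuscript*

---

The study of smooth quantile estimators for censored data has been hampered by the lack of an expression for the mean integrated error. The mean integrated $r$th power error of the product-limit quantile function over the whole interval $(0,1)$ is determined here up to factors depending only on $r$. The result holds for every $r\ge1$, every sample size, every lifetime distribution with a finite $r$th moment, and arbitrary independent censoring times. Up to such factors, the same expression is the minimax risk over an explicit family of perturbations of the given distribution. The beta kernel estimator with a deterministic global bandwidth attains this order for all distributions if and only if the bandwidth is $O(1/n)$. For $r>1$ and identically distributed censoring times, a necessary and sufficient condition for the root-$n$ rate follows.

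---

KEY WORDS: Quantile; Censoring; Product-limit estimator; Wasserstein distance; Local minimax risk; Beta kernel; Bandwidth

## 1 INTRODUCTION

Let $T_1,\dots,T_n$ be independent and identically distributed (iid) nonnegative lifetimes with distribution function $F$ and quantile function $Q(p)=\inf\{t:F(t)\ge p\}$. Let $U_1,\dots,U_n\in[0,\infty]$ be censoring times, independent of each other and of the lifetimes, and let $H$ be the average of their distribution functions. This covers both random and fixed censoring. The data are $X_i=\min(T_i,U_i)$ and $\Delta_i=1\{T_i\le U_i\}$. Fix $1\le r<\infty$ and assume $ET_1^r<\infty$. The risk of an estimator $\tilde Q$ is

$$R_n(\tilde Q;F)=E\int_0^1|\tilde Q(p)-Q(p)|^r\,dp .$$

For $r=2$ this is the mean integrated square error (MISE). For monotone $\tilde Q$ it is the expected $r$th power of the $r$-Wasserstein distance.

The standard estimator is the quantile function $\hat Q_n$ of the product-limit (PL) estimator of Kaplan and Meier (1958). For complete data from smooth distributions, Reiss (1980) and Falk (1984) showed that smoothing brings a second-order gain. Padgett (1986) smoothed $\hat Q_n$ with a symmetric kernel, and Park (2006) used a beta kernel to avoid spill-over at the boundaries. Park reported large simulated gains, recalled that censoring makes the MISE hard to analyze, and asked for a bandwidth that does not require the bootstrap. Behind this lie two questions: how large is the integrated risk under censoring, and how far can any method reduce it?

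The classical theory does not answer them. The quantile approximations of Cheng (1984) and Aly *et al.* (1985) assume a smooth positive density and stay away from the end of follow-up, which often dominates the risk. The results of Wellner (1982), Gill (1983), Chen and Lo (1997) and Bitouzé *et al.* (1999) concern the distribution function. The closest work is for complete data. Bobkov and Ledoux (2019) gave two-sided bounds for all distributions when $r=1$. For $r>1$ they characterized the root-$n$ rate and gave two-sided bounds for log-concave distributions. Feldman *et al.* (2024), in a study of private estimation, obtained distribution-by-distribution optimality for $r=1$ up to logarithmic factors.

In this paper, we answer both questions up to constant factors. Write $p=1-e^{-x}$ and set

$$q(x)=Q(1-e^{-x}),\qquad y(x)=ne^{-x}\{1-H(q(x)-)\},\qquad x>0 .$$

Thus $y$ is the expected number at risk. Let $d(x)$ be the unique positive root of

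$$d=\int_0^x\frac{du}{1+d\,y(u)},\tag{1}$$

and call $\delta(x)=\min\{d(x),1\}$ the *resolution*. With $T\sim F$ independent of the data and $X_{(n)}=\max_iX_i$, define

$$M_n=\int_0^\infty\{q(x+\delta(x))-q(x)\}^re^{-x}dx,\qquad D_n=E(T-X_{(n)})_+^r,\qquad \rho_n(F)=M_n+D_n .$$

Theorem 4 shows that $R_n(\hat Q_n;F)$ lies between two multiples of $\rho_n(F)$ that depend only on $r$. Atoms, gaps in the support and unidentifiable tails are all allowed. Theorem 5 shows that no estimator has risk of smaller order throughout a family of perturbations of $F$. Section 4 gives the consequences for beta kernels and for root-$n$ asymptotics.

## 2 THE PRODUCT-LIMIT QUANTILE ESTIMATOR AND ITS RESOLUTION

In this section, we express the PL estimator on the scale $x$ and prove three lemmas. The positive constants $c$ and $C$ depend only on $r$ and on any parameters $m,\kappa,\lambda$ in use. We write $a\asymp b$ for $cb\le a\le Cb$. Functions of $p$ are identified with functions of $x$, so the norm of $L^r(0,1)$ is given by $\|g\|^r=\int_0^\infty|g|^re^{-x}dx$.

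As usual, deaths precede censorings at ties, and the PL survival function $\hat S_n(t)$ is set to zero for $t\ge X_{(n)}$. Put $\Lambda=-\log(1-F)$, so that $q(x)\le t$ if and only if $x\le\Lambda(t)$. We may take $T_i=q(\xi_i)$ with $\xi_i$ iid standard exponential. Define

$$Y(x)=\#\{i:\xi_i\ge x,\ U_i\ge q(x)\},\qquad N(x)=\#\{i:\xi_i\le x,\ \Delta_i=1\},$$

and $\zeta=\max_i\min\{\xi_i,\Lambda(U_i)\}$. Let $J(x)=1\{Y(x)>0\}=1\{x\le\zeta\}$, with $J/Y=0$ when $Y=0$. The variable $Y(x)$ is a sum of independent indicators with mean $y(x)$. We also have $y(u)\ge e^{x-u}y(x)$ for $u\le x$, and

$$\zeta\le\Lambda(X_{(n)}),\qquad X_{(n)}\le q(u)\ \text{ for all }u>\zeta .\tag{2}$$

Let $\tilde S(x)=\prod_{u\le x}\{1-dN(u)/Y(u)\}$. If $l$ deaths are tied among $k$ individuals at risk, their factors in $\tilde S$ telescope to $1-l/k$. Hence $\hat S_n(t)=\tilde S(\Lambda(t))$ for $t<X_{(n)}$, and

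$$\hat Q_n(1-e^{-x})=\min\{q(\hat x(x)),X_{(n)}\},\qquad \hat x(x)=\inf\{u:\tilde S(u)\le e^{-x}\},\tag{3}$$

where $\inf\emptyset=\infty$ and $q(\infty)=\infty$.

By (1), $d$ is increasing and 1-Lipschitz, $d(x)\le x$, and $d(x)^2\le\int_0^xdu/y(u)$. Increasing $y$ decreases $d$. Since $y\to0$, there is a finite $x^*$ with $d(x^*)=1$, and (1) gives $y(x^*)<1$. Differentiating (1) yields

$$d'(x)\Big[1+\int_0^x\frac{y(u)\,du}{\{1+d(x)y(u)\}^2}\Big]=\frac1{1+d(x)y(x)} .$$

The integral is at most one by (1). Therefore

$$\frac1{2(1+\delta y)}\le\delta'\le\frac1{1+\delta y}\quad\text{almost everywhere on }(0,x^*).\tag{4}$$

Put $w(x)=\delta(x)e^{-x}$. For $0<\kappa\le1$, the *$\kappa$-grid* is given by $x_0=1$ and $x_{j+1}=x_j+\kappa\delta(x_j)$, $j\in\mathbb Z$. Its cells $[x_j,x_{j+1}]$ cover $(0,\infty)$. With $\delta_j=\delta(x_j)$ and $w_j=w(x_j)$, we have $\delta_j\le\delta_{j+1}\le2\delta_j$ and $e^{-1}\le w_{j+1}/w_j\le2$.

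For a nondecreasing $g:(0,\infty)\to\mathbb R$, let $g_j=g(x_{j+1})-g(x_j)$ and $M(g)=\|g(\cdot+\delta)-g\|^r$. Thus $M_n=M(q)$.

**Lemma 1.** *For $0<\kappa,\lambda\le1$ and nondecreasing $g$, the $\kappa$-grid satisfies*

$$\sum_jw_jg_j^r\asymp\|g(\cdot+\lambda\delta)-g\|^r\asymp M(g).$$

*Proof.* Let $\phi(x)=x+\lambda\delta(x)$. For $x$ in cell $j$ we have $\phi(x)\le x_{j+1+\lceil1/\kappa\rceil}$. Convexity and the comparability of neighboring weights give $\|g\circ\phi-g\|^r\le C\sum w_jg_j^r$.

Conversely, let $l=\lceil3/\lambda\rceil$. For $x$ in cell $j-1$, the $l$th iterate satisfies $\phi^l(x)\ge x_{j-1}+3\delta_{j-1}\ge x_{j+1}$. Hence $\sum w_jg_j^r\le C\|g\circ\phi^l-g\|^r$. Since $\phi'\ge1$ and $\phi(x)\le x+1$, every $f$ satisfies $\|f\circ\phi\|^r\le e\|f\|^r$. Telescoping proves the first comparison, and the case $\lambda=1$ then gives the second. □

The next lemma reduces integrated errors to estimates at a single point. It asks for decay of the error distribution only where $\delta y$ is large. Elsewhere the PL error can be driven by rare large jumps, and no such decay is available.

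**Lemma 2.** *Let $\xi$ be standard exponential, let $\xi'$ be any random variable in $(0,\infty)$ on the same space, and let $I$ be the closed interval with endpoints $\xi,\xi'$. Suppose that for all $x>0$ and $m\ge1$, with $\delta=\delta(x)$,*

(i) *$P(x\in I)\le Cw(x)$;*

(ii) *$P([x-L\delta,x+L\delta]\subset I)\le C_mL^{-m}w(x)$ whenever $1\le L\le\min\{\delta y(x),1/\delta\}$.*

*Then every nondecreasing $g$ satisfies $E\{g(\max I+)-g(\min I)\}^r\le C'M(g)$, where $C'$ depends only on $r$ and the constants in* (i) *and* (ii).

*Proof.* Use the 1-grid. For each cell $j$ meeting $I$, let $k_j$ be the largest $k\ge0$ such that cells $j-k$ and $j+k$ both meet $I$. Each value of $k_j$ occurs at most twice, so $\sum(1+k_j)^{-2}\le4$. With sums over the cells meeting $I$, Jensen's inequality gives

$$\{g(\max I+)-g(\min I)\}^r\le\Big(\sum g_j\Big)^r\le C\sum(1+k_j)^{2r}g_j^r .$$

By Lemma 1, it suffices to show that

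$$P(\text{cells }j-k\text{ and }j+k\text{ meet }I)\le C(1+k)^{-2r-2}w_j.\tag{5}$$

If cell $j$ meets $I$, then either $I$ contains one of its endpoints or $\xi$ lies in the cell. So (i) gives (5) for bounded $k$.

Now let $k>16^4$ and let $l$ be the largest even integer with $l^4<k$. The event in (5) implies $[x_{j-k+1},x_{j+k}]\subset I$.

If $\delta_j\ge l^{-2}$, then $x_{j+k}\ge x_j+l^2$. Applying (i) at $x_{j+k}$ gives the bound $Cl^2e^{-l^2}w_j$.

If $\delta_j<l^{-2}$, the $l^2$ cells to the left of $x_j$ have total length at most one. Divide them into $l$ consecutive groups of $l$ cells. If $\delta$ at least doubles across every group, then (i) at $x_{j-l^2}$ gives the bound $C2^{-l}w_j$.

Otherwise some group $[x_i,x_{i+l}]$ has $\delta_{i+l}<2\delta_i$. Let $x=x_{i+l/2}$ and $\delta=\delta(x)$. Then $x-x_i\ge l\delta/4$, $x_{i+l}-x\ge l\delta/2$ and $w(x)\le ew_j$. By (4),

$$\delta\ge\delta_{i+l}-\delta\ge\frac{l\delta}{4\{1+2\delta y(x)\}},$$

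so $\delta y(x)\ge l/16$. Thus (ii) applies with $L=l/16$ and gives the bound $Cl^{-m}w_j$. Taking $m=8r+8$ proves (5). □

We now use the martingale of Gill (1980),

$$Z(x)=\tilde S(x)e^{\min(x,\zeta)}=1-\int_0^xZ(u-)\frac{J(u)}{Y(u)}\{dN(u)-Y(u)du\}.$$

It satisfies $0\le Z(x)\le Z(u)e^{x-u}$ for $u\le x$. Equation (1) is modeled on the implicit scales that describe first absolute moments of Poisson integrals; see Marcus and Rosiński (2001).

**Lemma 3.** *Let $x>0$, $\delta=\delta(x)$ and $m\ge2$.*

(a) *$E|Z(x)-1|\le C\delta$.*

(b) *If $\delta y(x)\ge1$, then $E|Z(x)-1|^m\le C\delta^m$.*

(c) *If $y(x)\ge1/2$, then $E|Z(x)-1|\ge c\delta$.*

*Proof.* First consider a point $u$ with $y(u)\ge1$. We claim that for every $m\ge1$,

$$E\{J(u)/Y(u)\}^m\le Cy(u)^{-m},\qquad EZ(u)^m\le C.\tag{6}$$

The first bound follows from Chernoff's inequality $P(Y\le y/2)\le e^{-y/8}$.

For the second, put $B(u)=\int_0^uJ/Y$. The drift of $Z^{2m}$ is

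$$Z^{2m}J\,[2m+Y\{(1-1/Y)^{2m}-1\}]\le2m^2Z^{2m}J/Y .$$

Hence $Z^{2m}e^{-2m^2B}$ is a supermartingale, and the Cauchy–Schwarz inequality gives $EZ(u)^m\le(Ee^{2m^2B(u)})^{1/2}$. Moreover, $B(u)\le\sum_{0\le k<u}1/\max\{Y(u-k),1\}$ and $y(u-k)\ge e^k$. Convexity and Chernoff's inequality give, for any $a>0$,

$$Ee^{aB(u)}\le1+\sum_{k\ge0}2^{-k-1}\Big[\exp\{4a(2/e)^k\}+\exp\{a2^{k+1}-e^k/8\}\Big]<\infty .$$

This proves (6).

For $x>x^*$, part (a) is trivial and (b) is vacuous. Part (c) reduces to $x=x^*$, because $E|Z-1|$ is nondecreasing. So let $x\le x^*$, and put $v=\sup\{u\le x:\delta y(u)\ge1\}$, with $\sup\emptyset=0$. Splitting (1) at $v$ gives

$$\int_0^v\frac{du}y\le2\delta^2,\qquad x-v\le2\delta,\qquad \delta\le\frac1\delta\int_0^v\frac{du}y+(x-v).\tag{7}$$

The Burkholder–Rosenthal inequality (Dzhaparidze and Valkeila, 1990) states that for $m\ge2$,

$$E|Z(v)-1|^m\le CE\langle Z\rangle_v^{m/2}+CE\sum_{u\le v}|Z(u)-Z(u-)|^m .$$

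Here $\langle Z\rangle_v=\int_0^vZ^2J/Y$, and the last expectation equals $E\int_0^vZ^m(J/Y)^{m-1}$. The Minkowski and Cauchy–Schwarz inequalities, with (6) and (7), yield

$$E|Z(v)-1|^m\le C\Big(\int_0^v\frac{du}y\Big)^{m/2}+C\int_0^vy^{1-m}du\le C\delta^m.\tag{8}$$

This proves (b), where $v=x$. It also proves (a), since

$$E|Z(x)-1|=2E(Z(x)-1)_+\le2E(e^{2\delta}Z(v)-1)_+ .$$

For (c), we may assume $E|Z(x)-1|\le0.02$. For $u\le x$ we then have $P(Z(u)<1/2)\le0.04$ and $P(Y(u)\ge1)\ge1-e^{-1/2}>0.39$. By (7), either $\int_0^vdu/y\ge\delta^2/2$ or $x-v\ge\delta/2$.

In the first case, the event $\{Z(u)\ge1/2,\ 1\le Y(u)\le10y(u)\}$ has probability at least $1/4$. Hence $E(Z(v)-1)^2=\int_0^vE(Z^2J/Y)\ge\delta^2/320$. Hölder's inequality and (8) with $m=4$ give $E|Z(v)-1|\ge c\delta$.

In the second case, let $v'=v+\delta/10$, so that $E\{N(v')-N(v)\}\le0.1$. With probability at least $1/4$ we have $Z(v)\ge1/2$, $Y(v')\ge1$ and $N(v')=N(v)$. On this event $Z(v')-Z(v)\ge\delta/20$. Hence $2E|Z(x)-1|\ge\delta/80$. □

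## 3 THE INTEGRATED RISK AND ITS OPTIMALITY

In this section, we determine the risk of the PL quantile function. We then prove a matching lower bound for all estimators.

**Theorem 4.** *For every $n\ge1$, every $F$ with a finite $r$th moment and all independent censoring times,*

$$c\,\rho_n(F)\le R_n(\hat Q_n;F)\le C\rho_n(F),$$

*where $c$ and $C$ depend only on $r$.*

*Proof.* Let $\xi$ be standard exponential and independent of the data. Put $T=q(\xi)$ and $\hat T=\hat Q_n(1-e^{-\xi})$, so that the risk is $E|\hat T-T|^r$.

For the upper bound, define

$$\tau(x)=\min\{\hat x(x),\max(x,\zeta)\},\tag{9}$$

and let $I$ have endpoints $\xi$ and $\xi'=\tau(\xi)$. By (2) and (3), $\min\{q(\xi'),X_{(n)}\}\le\hat T\le q(\xi'+)$. Therefore

$$|\hat T-T|\le q(\max I+)-q(\min I)+(T-X_{(n)})_+ .$$

It remains to verify the conditions of Lemma 2. Let $a\le x\le b$. Apart from a null event, $[a,b]\subset I$ can occur in two ways:

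- $\xi>b$ and $\hat x(\xi)\le a$, in which case $e^{-x}Z(x)\le\tilde S(x)\le e^{-\xi}<e^{-b}$;
- $\xi<a$ and $\min\{\hat x(\xi),\zeta\}\ge b$, in which case $e^{-a}<e^{-\xi}\le\tilde S(x)=e^{-x}Z(x)$.

Since $e^{-\xi}$ is uniform and independent of $Z$,

$$P([a,b]\subset I)\le e^{-x}E\big[(e^{x-b}-Z(x))_++(Z(x)-e^{x-a})_+\big].$$

With $a=b=x$, Lemma 3(a) gives (i). With $a=x-L\delta$, $b=x+L\delta$ and $L\delta\le1$, the right side is at most

$$e^{-x}E\big[|Z(x)-1|\,1\{|Z(x)-1|\ge L\delta/2\}\big].$$

Lemma 3(b) with exponent $m+1$ now gives (ii).

For the lower bound, $\hat T\le X_{(n)}$ shows that the risk is at least $D_n$. Next consider a $\kappa$-grid and the events

$$E_j=\{e^{-x_j}Z(x_j)J(x_j)\le e^{-\xi}<e^{-x_{j+1}}\}.$$

On $E_j$, (2) and (3) give $\hat T\le q(x_j)\le q(x_{j+1})\le T$. By superadditivity of $t^r$,

$$|T-\hat T|^r\ge\sum_j\{q(x_{j+1})-q(x_j)\}^r1_{E_j}.$$

Furthermore,

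$$P(E_j)\ge e^{-x_j}\big[E\{1-Z(x_j)J(x_j)\}_+-\kappa\delta_j\big].$$

If $y(x_j)<1/2$, the expectation is at least $P(Y(x_j)=0)\ge1/2$. Otherwise it is at least $\frac12E|Z(x_j)-1|$, and Lemma 3(c) applies. In both cases it is at least $c_0\delta_j$ for an absolute constant $c_0\in(0,1)$. Taking $\kappa=c_0/2$ and using Lemma 1 shows that the risk is at least $cM_n$. □

A constant estimator has zero risk at one distribution, so a lower bound for all estimators needs a family of alternatives. We use two kinds.

For the first kind, define $a_0=x^*$ and $\delta(a_k)=2^{-k}$. Put $G_0=[a_0,\infty)$ and $G_k=[a_k,a_{k-1})$ for $k\ge1$. Given binary digits $\theta=(\theta_1,\theta_2,\dots)$, let $h_\theta=\theta_k\delta'$ on $G_k$ for $k\ge1$, and $h_\theta=0$ on $G_0$. Let $F_\theta$ be the law of $q(\xi)$ when $\xi$ has hazard rate $1+h_\theta$. Then $F_0=F$ and $e^{-1}\le dF_\theta/dF\le2$.

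The second kind shortens the tail beyond the data. Let $T^\circ$ be independent of $T$ and distributed as $X_{(n)}$ under $F$. Let $Q^\circ$ be the quantile function of $\min(T,T^\circ)$, and put $\varepsilon=\|Q-Q^\circ\|/2$. Let $F_*$ be the law of $\min(T,T^\circ+\varepsilon)$.

Denote by $\mathcal F$ the family consisting of $F_*$ and all the $F_\theta$. The censoring laws are held fixed.

**Theorem 5.** *Under the conditions of Theorem 4,*

$$c\,\rho_n(F)\le\inf_{\tilde Q}\sup_{F'\in\mathcal F}R_n(\tilde Q;F')\le\sup_{F'\in\mathcal F}R_n(\hat Q_n;F')\le C\rho_n(F),$$

*where $c$ and $C$ depend only on $r$. The infimum is over all estimators, including those that use knowledge of $\mathcal F$ and of the censoring laws. Over the $F_\theta$ alone, the minimax risk is at least $cM_n$.*

*Proof.* We use the two-point inequality. If two models have quantile functions $Q_0,Q_1$ and their data laws are at total variation distance $t$, the two risks of any estimator sum to at least $2^{1-r}(1-t)\|Q_0-Q_1\|^r$. The same holds with all integrals restricted to a subset.

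*Step 1: the lower bound $cM_n$.* We follow the method of Assouad (1983). Let $\theta$ and $\theta'$ differ only in that $\theta_k=1$ and $\theta_k'=0$. The data are a function of the triples $(U_i,\min\{\xi_i,\Lambda(U_i)\},\Delta_i)$, and the expected number at risk under $\theta$ is at most $y$. By (4), the Kullback–Leibler divergence is at most

$$\int_{G_k}y\{(1+\delta')\log(1+\delta')-\delta'\}\le\frac12\int_{G_k}y\,\delta'^2\le\frac12\int_{G_k}\frac{\delta'}\delta=\frac{\log2}2 .$$

By Pinsker's inequality, the total variation distance is below $1/2$.

The quantile function of $F_\theta$ is $q_\theta=q\circ\psi_\theta^{-1}$, where $\psi_\theta(x)=x+\int_0^xh_\theta$. Note that $1\le\psi_\theta'\le2$ and $x\le\psi_\theta(x)\le x+\delta(x)$. For $x\in G_{k-1}$ and $s=\psi_\theta(x)$, we have $\psi_{\theta'}(x)=s-2^{-k}$ and $\delta(x)\le2^{2-k}$. Hence

$$q_\theta(s)=q(x),\qquad q_{\theta'}(s)\ge q(x+\delta(x)/8).$$

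Because $\delta$ is 1-Lipschitz, $s$ lies in $G_{k-1}\cup G_{k-2}$, where $G_{-1}=\emptyset$. Thus

$$\int_{G_{k-1}\cup G_{k-2}}|q_\theta-q_{\theta'}|^re^{-s}ds\ge e^{-1}\int_{G_{k-1}}\{q(x+\delta(x)/8)-q(x)\}^re^{-x}dx .$$

The regions on the left cover each point at most twice. Apply the two-point inequality on each region, average over the first $K$ digits of $\theta$, and sum over $k\le K$. Letting $K\to\infty$ and using Lemma 1 gives the bound $cM_n$.

*Step 2: the lower bound $c\varepsilon^r$.* Suppose $\varepsilon>0$, and generate the lifetimes under $F_*$ as $\min(T_i,T_i^\circ+\varepsilon)$. Observation $i$ is unchanged unless $X_i>T_i^\circ$. Call the probability of this event $p_i$. Comparison with an independent copy of $X_i$ gives $p_i\le1/2$. Also

$$\sum_ip_i\le\sum_iP\big(X_i>\max_{l\ne i}X_l\big)\le1 .$$

So the two samples coincide with probability at least $\prod(1-p_i)\ge4^{-\sum p_i}\ge1/4$. The quantile function of $F_*$ is within $\varepsilon$ of $Q^\circ$, hence at distance at least $\varepsilon$ from $Q$. The two-point inequality gives the bound $c\varepsilon^r$.

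*Step 3: $D_n\le C(M_n+\varepsilon^r)$.* Put $S=1-F$, $\pi(t)=P(T^\circ\le t)$ and $\chi=\Lambda+\pi/2$. Let $T=q(\xi)$ and $\xi'=\min\{\xi,\chi(T^\circ)\}$. Then

$$(T-T^\circ)_+\le\{q(\xi)-q(\xi')\}+(q(\xi')-T^\circ)_+.\tag{10}$$

For $s\le t$, the event $\{T^\circ\le s,\ q(\xi')>t\}$ has probability at most $\pi(s)S(t)$, and it is empty unless $\Lambda(t)<\chi(s)$. When $\Lambda(t)<\chi(s)$,

$$S(t)-S(s)\{1-\pi(s)\}\ge S(t)\{1-e^{-\pi(s)/2}\}\ge\pi(s)S(t)/3 .$$

The left side is the Lebesgue measure of $\{p:Q^\circ(p)\le s,\ Q(p)>t\}$. For $r>1$, any random variables $A,B$ satisfy

$$E(B-A)_+^r=r(r-1)\iint_{s<t}(t-s)^{r-2}P(A\le s,\ B>t)\,ds\,dt .$$

For $r=1$ the corresponding formula is $\int P(A\le t<B)\,dt$. Hence the last term in (10) has $r$th moment at most $3\|Q-Q^\circ\|^r$.

We apply Lemma 2 to the other term. Here $P(x\in I)\le e^{-x}\eta$, where $\eta=P(\chi(T^\circ)\le x)$, and we may assume $\eta>0$. The set $\{t:\chi(t)\le x\}$ is a lower interval on which $\pi$ has supremum $\eta$. By monotonicity, $\Lambda\le x-\eta/2$ on this set. Thus (2) gives

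$$\eta\le P(Y(u)=0)\le e^{-y(u)}\qquad\text{for all }u>x-\eta/2 .$$

In particular $\eta y(u)\le1$ for these $u$. If $\delta(x)<\eta$, then (1) gives $\delta(x)\ge\eta/4$. So $\eta\le4\delta(x)$ in all cases, which is (i). Under the conditions of (ii), we have $\eta\le e^{-L/\delta}\le C_m\delta L^{-m}$. Lemma 2 now bounds the $r$th moment by $CM_n$. Steps 1–3 prove the lower bound.

*Step 4: the upper bound.* Every member $\bar F$ of $\mathcal F$ has a quantile function $\bar q\le q$ with $\|q-\bar q\|^r\le2\rho_n(F)$. For $F_\theta$ this follows from the substitution $s=\psi_\theta(x)$, and for $F_*$ from its defining coupling. Use bars for quantities computed under $\bar F$.

Since $\bar y\ge y$, we have $\bar\delta\le\delta$. Hence $\bar M_n^{1/r}\le M_n^{1/r}+\|q-\bar q\|$.

To bound $\bar D_n$, use the same $\xi,\xi_i,U_i$ in both models. Let $i^*$ be the first index with $X_{i^*}=X_{(n)}$. As $\bar X_{(n)}\ge\min\{\bar q(\xi_{i^*}),U_{i^*}\}$,

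$$(\bar T-\bar X_{(n)})_+\le(T-X_{(n)})_++(q-\bar q)(\xi_{i^*})\,1\{\xi>\xi_{i^*}\}.$$

The probability $P(i^*=i\mid\xi_i=x)$ is nondecreasing in $x$. Therefore the density of $\xi_{i^*}$ satisfies

$$e^{-x}\sum_iP(i^*=i\mid\xi_i=x)\le\sum_iP(i^*=i,\ \xi_i>x)\le1 .$$

It follows that $\bar D_n^{1/r}\le D_n^{1/r}+\|q-\bar q\|$. Thus $\rho_n(\bar F)\le C\rho_n(F)$, and Theorem 4 completes the proof. □

## 4 SMOOTH QUANTILE ESTIMATORS AND THE ROOT-$n$ RATE

In this section, we apply these results to the estimator of Park (2006). For a bandwidth $b>0$, let $K_b(t;p)$ be the beta density with parameters $p/b+1$ and $(1-p)/b+1$. Write $B_bg(p)=\int_0^1g(t)K_b(t;p)\,dt$. The beta kernel estimator is $\mathrm{BQ}_n=B_{b_n}\hat Q_n$, where $b_n$ is deterministic and does not depend on $p$.

**Theorem 6.** *Under the conditions of Theorem 4, for every bandwidth,*

$$\big|R_n(\mathrm{BQ}_n;F)^{1/r}-\|B_{b_n}Q-Q\|\big|\le C\rho_n(F)^{1/r}.\tag{11}$$

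*There is a constant $C'$ such that $R_n(\mathrm{BQ}_n;F)\le C'\rho_n(F)$ for all $n$, all such $F$ and all censoring laws if and only if $\sup_nnb_n<\infty$.*

*Proof.* Write $b=b_n$, $\nu=1+1/b$, $\alpha_p=\arcsin\sqrt p$ and $s=\{p(1-p)\}^{1/2}$. The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $t$ is at least $2-2\cos(\alpha_p-\alpha_t)\ge(\alpha_p-\alpha_t)^2/2$. Stirling's formula $\Gamma(a+1)\asymp(a+1)^{1/2}(a/e)^a$, valid for $a\ge0$, therefore gives

$$K_b(t;p)\,dp\le C\sqrt\nu\,e^{-\nu(\alpha_p-\alpha_t)^2/2}\,d\alpha_p.\tag{12}$$

Let $V$ be uniform on $(0,1)$, and let $V'$ have conditional density $K_b(\cdot\,;V)$. By (12), the density of $V'$ is bounded by an absolute constant. Jensen's inequality gives $\|B_bg\|\le C\|g\|$. Now (11) follows from Theorem 4 and the triangle inequality.

Suppose that $\sup nb_n<\infty$, and let constants depend on this supremum. Since $\|B_bQ-Q\|^r\le E|Q(V')-Q(V)|^r$, it suffices to verify Lemma 2 for $\xi=-\log(1-V)$ and $\xi'=-\log(1-V')$. Censoring only increases $\delta$, so we may do this for $y=ne^{-x}$. Equation (1) then reads $(e^d-1)(1+nd)=p/(1-p)$, which gives

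$$w(x)\asymp\min(s^2,\ s/\sqrt n).$$

Using (12), $\nu\ge cn$ and $dt\le2(s+|\alpha_t-\alpha_p|)\,d\alpha_t$, we obtain for $z\ge0$

$$P(x\in I,\ |\alpha_V-\alpha_{V'}|\ge z)\le Ce^{-\nu z^2/8}\int_0^1e^{-\nu(\alpha_t-\alpha_p)^2/8}dt\le Ce^{-cnz^2}\Big(\frac s{\sqrt n}+\frac1n\Big).\tag{13}$$

Also $P(x\in I)\le Cs^2$, because $V$ and $V'$ have bounded densities. Together with (13) at $z=0$, this proves (i).

In (ii) we have $1\le L\le nw$, so $s\ge c/\sqrt n$ and $w\asymp s/\sqrt n$. The interval $[x,x+L\delta]$ corresponds to an interval of levels $t$ whose length lies between $Lw/2$ and $Lw$. Since $Lw\le nw^2\le Cs^2$, we have $t(1-t)\le Cs^2$ on it. Its length in the coordinate $\alpha$ is thus at least $cL/\sqrt n$, and (13) gives (ii).

For the converse, take $Q(p)=1\{p>1/2\}$ and no censoring. Then $\rho_n(F)\asymp n^{-1/2}$. The Fisher information of $K_b(\cdot\,;p)$ about $p$ is at most $1/(bs^2)$, since $(\log\Gamma)''(a+1)\le1/a$. Hence $|(B_bQ)'|\le Cb^{-1/2}$ on $[1/4,3/4]$. As $B_bQ(1/2)=1/2$, we get $\|B_bQ-Q\|^r\ge c\min(1,\sqrt b)$. By (11), the ratio of the risk to $\rho_n(F)$ is unbounded when $nb_n$ is unbounded. □

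For the last result, let the censoring times be iid, with $F$ and $H$ fixed as $n\to\infty$. Define

$$A(x)=\int_0^x\frac{e^u\,du}{1-H(q(u)-)},\qquad \mathcal I(g)=\int_0^\infty|g'|^rA^{r/2}e^{-x}dx,$$

with $0\cdot\infty=0$. In the regular case, $q'(x)^2A(x)$ is the pointwise asymptotic variance $\sigma^2(p)$ in Corollary 2 of Park (2006), so $\mathcal I(q)=\int_0^1\sigma(p)^rdp$.

**Corollary 7.** *Let $r>1$ and let the censoring times be iid. Then $R_n(\hat Q_n;F)=O(n^{-r/2})$ if and only if $Q$ is locally absolutely continuous on $(0,1)$, $\mathcal I(q)<\infty$ and $D_n=O(n^{-r/2})$.*

*If these conditions hold with $D_n=o(n^{-r/2})$, then $\sqrt n(\hat Q_n-Q)$ converges weakly in $L^r(0,1)$ to $q'\,W\circ A$, where $W$ is standard Brownian motion, and*

$$n^{r/2}R_n(\hat Q_n;F)\to E|W(1)|^r\,\mathcal I(q).$$

*Both limits then also hold for $\mathrm{BQ}_n$ with $b_n=O(1/n)$.*

*Proof.* By (1), $nd(x)$ increases to infinity with $n$. Monotone convergence in (1) then gives $n\delta(x)^2\uparrow A(x)$. For locally absolutely continuous nondecreasing $g$, Lemma 1 and Hölder's inequality on each cell yield

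$$M(g)\le C\int_0^\infty(\delta g')^re^{-x}dx\le Cn^{-r/2}\mathcal I(g).\tag{14}$$

With Theorem 4, this proves sufficiency.

Conversely, suppose $M_n=O(n^{-r/2})$. On each compact subset of $(0,\infty)$, $\delta$ is at least a positive multiple of $n^{-1/2}$. So a sequence of difference quotients of $q$, with steps tending to zero, is locally bounded in $L^r$. Since $r>1$, weak compactness shows that $q$ is locally absolutely continuous. Fatou's lemma gives $\mathcal I(q)<\infty$.

Now suppose $D_n=o(n^{-r/2})$. Since $q$ is continuous, (2), (3) and (9) give $0\le q\circ\tau-\hat Q_n\le(q-X_{(n)})_+$. We may therefore replace $\hat Q_n$ by $q\circ\tau$. Applying Lemma 2 and (14) to $\int_1^x|g'|$ gives, for every locally absolutely continuous $g$,

$$n^{r/2}E\|g\circ\tau-g\|^r\le C\,\mathcal I(g).\tag{15}$$

Let $x_H=\sup\{x:y(x)>0\}$. Then $q'=0$ almost everywhere beyond $x_H$. Hence $\mathcal I(q-g)$ can be made arbitrarily small by a smooth $g$ whose derivative has compact support in $(0,x_H)$.

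On compact subsets of $[0,x_H)$, the process $\sqrt n\{-\log\tilde S(x)-x\}$ converges weakly in the uniform norm to $W\circ A$ (Gill, 1980). By the inversion lemma of Vervaat (1972) and the symmetry of $W$, so does $\sqrt n\{\tau(x)-x\}$. As $\tau$ is monotone, $\sqrt n(g\circ\tau-g)$ converges weakly in $L^r$ to $g'\,W\circ A$. Its $r$th moment converges too, by (15) with $2r$ in place of $r$. Applying (15) to $q-g$ transfers both limits to $q$.

Finally, the proof of Theorem 6 and (14) give $n^{r/2}\|B_{b_n}(q-g)-(q-g)\|^r\le C'\mathcal I(q-g)$. Taylor's formula gives $\|B_{b_n}g-g\|=O(b_n)$. Hence $\sqrt n\,\|B_{b_n}Q-Q\|\to0$. The operators $B_{b_n}$ are uniformly bounded and converge strongly to the identity, so both limits hold for $\mathrm{BQ}_n$. □

## 5 AN ILLUSTRATIVE EXAMPLE

We illustrate the formula with $F(t)=1-e^{-t}$ and iid exponential censoring times of rate $\gamma>0$. Here $q(x)=x$ and $y(x)=ne^{-(1+\gamma)x}$. Constants in this section may depend on $\gamma$.

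From (1), $\delta(x)\le\min\{1,y(x)^{-1/2}\}$. Keeping only the range $(x-1,x)$ in (1) shows that this is the exact order for $x\ge1$. Moreover, $M_n=\int\delta^re^{-x}dx$ and $D_n=\Gamma(r+1)Ee^{-X_{(n)}}\asymp n^{-1/(1+\gamma)}$. For $n\ge2$, Theorem 4 gives

$$R_n(\hat Q_n;F)\asymp\begin{cases}n^{-r/2}&\text{if }r(1+\gamma)<2,\\ n^{-r/2}\log n&\text{if }r(1+\gamma)=2,\\ n^{-1/(1+\gamma)}&\text{if }r(1+\gamma)>2.\end{cases}$$

The simulation of Park (2006) has $\gamma=1$. In that design each fixed quantile is estimated at the root-$n$ rate, yet the MISE has order $n^{-1/2}$. It is dominated by the levels with $1-p$ of order $n^{-1/2}$. By Theorem 5, no kernel and no bandwidth rule, whether local or data-driven, improves this order throughout $\mathcal F$. By Theorem 6, the beta kernel with $b_n=1/n$ attains it.

## 6 CONCLUDING REMARKS

Under independent censoring and a finite $r$th moment, two quantities govern the integrated risk of quantile estimation. They are the variation of $Q$ at the resolution $\delta$ and the part of the lifetime that lies beyond the largest observation. The PL quantile function attains the resulting local minimax order at every sample size, and so does the beta kernel estimator with the bootstrap-free choice $b_n=1/n$.

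The constants have not been optimized. The results are therefore compatible with constant-factor gains from smoothing, with gains at particular levels, and with the known second-order gains for smooth distributions. They do not identify the bandwidth that minimizes the exact MISE for a given $F$. Finding the best constant in Theorem 5 would show how large a gain over the PL estimator can be sustained throughout such a family.

## REFERENCES

- Aly, E.-E. A. A., Csörgő, M., and Horváth, L. (1985). Strong approximations of the quantile process of the product-limit estimator. *Journal of Multivariate Analysis*, **16**, 185–210.
- Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I*, **296**, 1021–1024.
- Bitouzé, D., Laurent, B., and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré B*, **35**, 735–763.
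- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, **261**, no. 1259.
- Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Annals of Statistics*, **25**, 1050–1087.
- Cheng, K.-F. (1984). On almost sure representation for quantiles of the product limit estimator with applications. *Sankhyā A*, **46**, 426–443.
- Dzhaparidze, K. and Valkeila, E. (1990). On the Hellinger type distances for filtered experiments. *Probability Theory and Related Fields*, **85**, 105–117.
- Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. *Annals of Statistics*, **12**, 261–268.
- Feldman, V., McMillan, A., Sivakumar, S., and Talwar, K. (2024). Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.
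- Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124, Mathematisch Centrum, Amsterdam.
- Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Annals of Statistics*, **11**, 49–58.
- Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, **53**, 457–481.
- Marcus, M. B. and Rosiński, J. (2001). $L^1$-norm of infinitely divisible random vectors and certain stochastic integrals. *Electronic Communications in Probability*, **6**, 15–29.
- Padgett, W. J. (1986). A kernel-type estimator of a quantile function from right-censored data. *Journal of the American Statistical Association*, **81**, 215–222.
- Park, C. (2006). Smooth nonparametric estimation of a quantile function under right censoring using beta kernels. Manuscript.
- Reiss, R.-D. (1980). Estimation of quantiles in certain nonparametric models. *Annals of Statistics*, **8**, 87–105.
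- Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **23**, 245–253.
- Wellner, J. A. (1982). Asymptotic optimality of the product limit estimator. *Annals of Statistics*, **10**, 595–602.
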